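\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dt}{\operatorname{det}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{{\bf Structure and support of the Riesz distributions on symmetric cones}\\
{\small (Running title: \textbf{Supports of Riesz distributions})}}
\author{Claude}
\date{Autonomous unpublished manuscript}
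\maketitle

{\small {\bf Abstract.} The positive Riesz measures on an irreducible
symmetric cone of rank $r$ are known to be convolution products of
explicit measures. We extend this description from the Gindikin set to
all parameters $s\in\C^r$. The Riesz distribution $R_s$ is an explicit
derivative of a convolution product of rank one distributions, and we
find the least possible number of factors. Its support is the closure of
a single orbit of the triangular group, obtained from $s$ by a rule of
longest increasing subsequence type. A differential operator with
polynomial coefficients sends $R_s$ to a complex Riesz measure on that
orbit. We also determine which irreducible spaces of polynomials
annihilate $R_s$.}

\section{Introduction}

The Riesz integrals of a symmetric cone belong both to multivariate
statistics, where they generate the Wishart laws, and to the theory of
hyperbolic equations, where they provide fundamental solutions. On an
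irreducible symmetric cone $\Omega$ of rank $r$, they define for each
$s\in\C^r$ a tempered distribution $R_s$ whose Laplace transform is the
generalized power $\Delta_s(\theta^{-1})$ (see \cite{G64}, \cite{FK}).
Gindikin (\cite{G75}) found the set $\Xi$ of the $s$ for which $R_s$ is a
positive measure, and these measures are well understood. Lassalle
(\cite{La}) described the singular ones with $s_1=\dots=s_r$. Ishi
(\cite{I00}, see also \cite{GI}) showed, for all homogeneous cones, that
each is an explicit measure on one orbit of the triangular group.
Hassairi and Lajmi (\cite{HL}, Theorem 3.6) wrote $R_s$, for $s\in\Xi$,
as a convolution product of explicit measures and deduced a set which
carries it. Outside $\Xi$ the situation is less clear, because
cancellations occur and the support of a convolution product is no longer
the sum of the supports. To find $\supp R_s$ is then a problem on
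lacunas, related to the strengthened Huygens principle of Vainberg and
Gindikin (\cite{VG}). Several special cases have been studied. For
$s_1=\dots=s_r$ we refer to \cite{FK} and \cite{So}, and to Muro
(\cite{Mu}), who obtained the exact supports of fundamental solutions of
invariant operators. Vector valued versions of this one-parameter family
appear in \cite{HN} and \cite{Bl}. The $R_s$ supported at the origin were
considered by Ishi (\cite{I01}). To our knowledge, the support has not
been determined for a general $s$.

In this paper we describe $R_s$ for every $s\in\C^r$ and every
irreducible symmetric cone, the exceptional one included. Let $d$ be the
Peirce constant. We call $i_1<\dots<i_q$ a chain if the numbers
$(i_j-j)\frac d2-s_{i_j}$ form a nondecreasing sequence of nonnegative
integers. Each chain gives a formula for $R_s$ as a derivative of a
convolution product of $r-q$ distributions carried by the elements of rank
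at most one. The theorem of Hassairi and Lajmi is the special case in
which there is no derivative and the factors are positive. These formulas
come from analytic continuation, and they only bound the support from
above. Our main result, Theorem \ref{main}, says that together the bounds
are exact: $\supp R_s$ consists of the $x\in\overline\Omega$ whose
leading block of order $k$ has rank at most $k-\ell_k$ for all $k$, where
$\ell_k$ is the length of a longest chain in $\{1,\dots,k\}$. To prove
it, we construct a differential operator which transforms $R_s$ into a
measure with this support. The same construction determines the
irreducible spaces of polynomials which annihilate $R_s$ (Theorem
\ref{ann}).

\section{Preliminaries}

We begin with notation and known facts, for which our reference is Faraut
and Kor\'anyi (\cite{FK}). We then prove the differential identity which
will be our tool. We write $\N=\{0,1,2,\dots\}$ and
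$[i,j]=\{i,i+1,\dots,j\}$.

Let $V$ be a simple Euclidean Jordan algebra with unit $e$, dimension
$n$, rank $r$, Peirce constant $d$ (we take $d=1$ if $r=1$) and scalar
product $\langle x,y\rangle=\tr(xy)$. We put
\[
\kappa=\frac d2,\qquad\text{so that}\qquad \frac nr=1+(r-1)\kappa .
\]
Let $\Omega$ be the symmetric cone of $V$, $G$ the identity component of
its group of linear automorphisms, and $\mathfrak g$ the Lie algebra of
$G$. The group $G$ is stable under the adjoint $g\mapsto g^*$. The triple
product
\[
\{x,y,z\}=(x\square y)z=x(yz)+z(yx)-(xz)y
\]
is symmetric in $x$ and $z$, and $\{x,y,x\}=P(x)y$, where $P$ is the
quadratic representation. We have $x\square y\in\mathfrak g$,
$(x\square y)^*=y\square x$ and, for $g\in G$,
\begin{equation}\label{cov}
P(gx)=gP(x)g^*,\qquad \{gx,g^{*-1}y,gz\}=g\{x,y,z\}.
\end{equation}

We fix a Jordan frame $(c_1,\dots,c_r)$, with Peirce decomposition
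$V=\bigoplus_{i\le j}V_{ij}$. For $i<j$ and $v\in V_{ij}$, we have
$v^2=\frac12\|v\|^2(c_i+c_j)$. For $I\subset[1,r]$, let
$c_I=\sum_{i\in I}c_i$, let $x_I=P(c_I)x$ be the orthogonal projection of
$x$ on the subalgebra $V_I=V(c_I,1)$, and let $\dt_I(x)$ be the
determinant of $x_I$ in $V_I$, with $\dt_\emptyset=1$. We set
\[
\Delta_k=\dt_{[1,k]},\qquad D_k=\dt_{[k,r]},\qquad e_k=c_{[k,r]} .
\]
For $s\in\C^r$, the generalized power is
$\Delta_s=\Delta_1^{s_1-s_2}\cdots\Delta_{r-1}^{s_{r-1}-s_r}\Delta_r^{s_r}$.
By \cite{FK}, VII.1, we have for $\theta\in\Omega$
\begin{equation}\label{Phi}
\Phi_s(\theta):=\Delta_s(\theta^{-1})
=\prod_{i=1}^r\left(\frac{D_{i+1}(\theta)}{D_i(\theta)}\right)^{s_i}.
\end{equation}

Let $W_i=\bigoplus_{j>i}V_{ij}$, and consider the quadratic map
\[
\alpha_i:\R\times W_i\to V,\qquad \alpha_i(t,w)=t^2c_i+tw+e_{i+1}w^2 .
\]
It satisfies $\tr\alpha_i(t,w)=t^2+\frac12\|w\|^2$. For
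$\theta\in\Omega$, we have the Gaussian integral
\begin{equation}\label{gauss}
\int_{W_i}e^{-\langle\theta,\alpha_i(t,w)\rangle}dw
=(2\pi)^{(r-i)\kappa}D_{i+1}(\theta)^{-\kappa}
\exp\left(-t^2\frac{D_i(\theta)}{D_{i+1}(\theta)}\right)
\end{equation}
(see \cite{FK}, VII.2, or the proof of Theorem 3.2 in \cite{HL}, with
$l=1$ and the algebra $V_{[i,r]}$).

The triangular group $T\subset G$ of the frame acts simply transitively
on $\Omega$. We need the following properties of $T$. The first two are
in \cite{FK}, VI.3, and the third is in Ishi (\cite{I00}).

\begin{proposition}\label{T}
i) The elements $\tau$ of $T$ are in bijection with the families
$(t_i,w_i)_{1\le i\le r}$, where $t_i>0$ and $w_i\in W_i$, in such a way
that $\tau c_i=\alpha_i(t_i,w_i)$.

ii) For $\tau\in T$, the element $(\tau x)_{[1,k]}$ is the image of
$x_{[1,k]}$ by an element of the triangular group of $V_{[1,k]}$, and
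$D_k\circ\tau^*$ is a positive multiple of $D_k$.

iii) The closed cone $\overline\Omega$ is the disjoint union of the
orbits $O_J=Tc_J$, $J\subset[1,r]$.
\end{proposition}

For integers $\lambda_1\ge\dots\ge\lambda_r\ge0$, let $\cP_\lambda$ be
the complex span of the polynomials $\Delta_\lambda\circ g$, $g\in G$.
The $\cP_\lambda$ are irreducible $G$-modules with highest weight vectors
$\Delta_\lambda$, and their direct sum is the space of all polynomials on
$V$ (\cite{FK}, XI.2). The automorphisms of $V$ which lie in $G$ act
transitively on the ordered Jordan frames (\cite{FK}, IV.2), so
$\cP_\lambda$ does not depend on the frame.

For a polynomial $p$, the operator $p(\partial)$ is defined by
$p(\partial)e^{\langle\cdot,y\rangle}=p(y)e^{\langle\cdot,y\rangle}$. The
Laplace transform of a tempered distribution $S$ supported in
$\overline\Omega$ is
$\cL S(\theta)=\langle S,e^{-\langle\theta,\cdot\rangle}\rangle$,
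$\theta\in\Omega$. The map $\cL$ is injective, it changes convolution
into multiplication, and
\begin{equation}\label{Lap}
\cL(p(\partial)S)=p\,\cL S,\qquad \cL(pS)=p(-\partial)\cL S .
\end{equation}
Throughout the paper, we associate with $s\in\C^r$ the numbers
\[
a_i=a_i(s)=(i-1)\kappa-s_i\quad(1\le i\le r),\qquad s_0=0,\qquad a_0=-\kappa .
\]
The Riesz distributions are defined by the following theorem of Gindikin
(\cite{G64}, \cite{G75}; see \cite{FK}, Chapter VII).

\begin{theorem}\label{Gind}
For each $s\in\C^r$, there is a tempered distribution $R_s$ supported in
$\overline\Omega$ such that $\cL R_s=\Phi_s$. If $\re a_i<0$ for all $i$,
then
\[
R_s=\frac{1}{\Gamma_\Omega(s)}\Delta_s(x)\det(x)^{-n/r}\,\mathbf 1_\Omega(x)\,dx,
\qquad \Gamma_\Omega(s)=(2\pi)^{\frac{n-r}2}\prod_{i=1}^r\Gamma(-a_i).
\]
The distribution $R_s$ is a positive measure if and only if $s$ lies in
the set $\Xi$ of the vectors given by
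$s_i=u_i+\kappa\,|\{j<i:u_j>0\}|$ with $u_1,\dots,u_r\ge0$.
\end{theorem}

Multiplying this density by $\det(x)$ and continuing analytically in $s$,
one gets the classical identity
\begin{equation}\label{cayley}
\det(\partial)\Phi_s=a_1\cdots a_r\,\Phi_{s+(1,\dots,1)} .
\end{equation}
We need an identity of this Bernstein type which moves only one
coordinate of $s$. Let $Y_j(\theta)=\nabla\log D_j(\theta)$. This is the
inverse of $\theta_{[j,r]}$ in $V_{[j,r]}$, so that
$\partial_vY_j=-P(Y_j)v$ for $v\in V$. Moreover, by (\ref{Phi}) applied
in $V_{[i,r]}$,
\begin{equation}\label{cramer}
\langle Y_i,c_i\rangle=D_{i+1}/D_i,\qquad\text{while}\qquad
\langle Y_j,c_i\rangle=0\quad\text{for } j>i .
\end{equation}
Let $(v_\beta)$ be an orthonormal basis of $V$ adapted to the Peirce
decomposition.

\begin{proposition}\label{Y}
For $\theta\in\Omega$ and $j,k\in[1,r]$,
\[
\{Y_j,\theta,Y_k\}=Y_{\max(j,k)},\qquad
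\sum_\beta\{P(Y_j)v_\beta,\theta,v_\beta\}=(1+(r-j)\kappa)\,Y_j .
\]
\end{proposition}

\begin{proof}
Choose $\tau\in T$ with $\theta^{-1}=\tau e$, that is,
$\theta=\tau^{*-1}e$. By Proposition \ref{T} ii),
$Y_j(\theta)=\tau Y_j(\tau^*\theta)=\tau e_j$. The first formula then
follows from (\ref{cov}), since $\{e_j,e,e_k\}=e_je_k=e_{\max(j,k)}$.
Again by (\ref{cov}), the sum in the second formula equals
\[
\tau\sum_\beta\{P(e_j)\tau^*v_\beta,e,\tau^{-1}v_\beta\}
=\tau\sum_\beta\{P(e_j)v_\beta,e,v_\beta\}
=\tau\sum_{v_\beta\in V_{[j,r]}}v_\beta^2 .
\]
The first equality holds because $(\tau^*v_\beta)$ and
$(\tau^{-1}v_\beta)$ are dual bases. The last sum is
$\sum_{k\ge j}c_k+\kappa\sum_{j\le k<l}(c_k+c_l)=(1+(r-j)\kappa)e_j$.
\end{proof}

On the smooth functions $F:\Omega\to V\otimes\C$, we define the operator
\[
\cB F(\theta)=\frac nr\,F(\theta)+\sum_\beta\{\partial_{v_\beta}F(\theta),\theta,v_\beta\}.
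\]
We shall isolate one component of a vector by means of a polynomial in
$\cB$. This idea is borrowed from the characteristic identities of Lie
algebras (Green \cite{Gr}). Let $(\delta_i)$ be the canonical basis of
$\C^r$.

\begin{proposition}\label{shift}
For all $s\in\C^r$ and $i\in[1,r]$,
\[
\big\langle(\cB-a_1)\cdots(\cB-a_{i-1})\nabla\Phi_s,\;c_i\big\rangle
=\prod_{k=0}^{i-1}(a_i-a_k-\kappa)\;\Phi_{s+\delta_i}.
\]
\end{proposition}

\begin{proof}
Put $F_j=\Phi_sY_j$ and $p_j=s_j-s_{j-1}=a_{j-1}+\kappa-a_j$. Since
$\Phi_s=\prod_jD_j^{-p_j}$, we have
\[
\nabla\Phi_s=-\sum_jp_jF_j,\qquad
\partial_vF_j=-\Phi_s\Big(\sum_kp_k\langle Y_k,v\rangle Y_j+P(Y_j)v\Big).
\]
Proposition \ref{Y} gives
\begin{equation}\label{BF}
\cB F_j=\Big(\frac nr-s_j-1-(r-j)\kappa\Big)F_j-\sum_{k>j}p_kF_k
=a_jF_j-\sum_{k>j}p_kF_k .
\end{equation}
Consider the rational functions
\[
\omega_j(z)=\frac{\prod_{k=0}^{j-2}(z-a_k-\kappa)}{\prod_{k=1}^{j}(z-a_k)},
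\qquad 1\le j\le r .
\]
We have $(z-a_1)\omega_1=1$ and
$(z-a_{j+1})\omega_{j+1}=(z-a_j-p_j)\omega_j$. By induction,
$(z-a_j)\omega_j+\sum_{k<j}p_k\omega_k=1$ for all $j$. In view of
(\ref{BF}), this means that, on the finite dimensional space spanned by
the $F_j$ and for $|z|$ large,
\[
(z-\cB)^{-1}\nabla\Phi_s=-\sum_jp_j\,\omega_j(z)F_j .
\]
Multiply by $f(z)=(z-a_1)\cdots(z-a_{i-1})$ and integrate over a large
circle. We obtain $f(\cB)\nabla\Phi_s=\sum_j\gamma_jF_j$, where
$\gamma_j$ is the sum of the residues of $-p_jf\omega_j$. For $j<i$, the
function $f\omega_j$ is a polynomial and $\gamma_j=0$. For $j=i$,
\[
\gamma_i=-p_i\prod_{k=0}^{i-2}(a_i-a_k-\kappa)=\prod_{k=0}^{i-1}(a_i-a_k-\kappa).
\]
Finally, by (\ref{cramer}), $\langle F_i,c_i\rangle=\Phi_{s+\delta_i}$
and $\langle F_j,c_i\rangle=0$ for $j>i$.
\end{proof}

The step from $s$ to $s+\delta_i$ lowers $a_i$ by $1$ and leaves the
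other $a_k$ unchanged. We say that this step is \emph{admissible} if
\[
a_i\ne a_k+\kappa\qquad\text{for all } k\in[0,i-1].
\]

\begin{corollary}\label{adm}
Suppose that $s^*$ is obtained from $s$ by a finite sequence of
admissible steps. Then

i) $R_{s^*}=QR_s$ for a differential operator $Q$ with polynomial
coefficients;

ii) if $\cP_\lambda R_s=\{0\}$, then $\cP_\lambda R_{s^*}=\{0\}$.
\end{corollary}

\begin{proof}
It is enough to treat one step. Assertion i) follows from Proposition
\ref{shift} and (\ref{Lap}).

For ii), let $Z$ be the space of smooth functions $\phi$ on $\Omega$ with
$p(\partial)\phi=0$ for all $p\in\cP_\lambda$. By (\ref{Lap}),
$\cP_\lambda R_s=\{0\}$ means that $\Phi_s\in Z$. The space $Z$ is stable
under partial derivatives and under $G$, hence also under the operators
$\phi\mapsto\langle\nabla\phi,X\theta\rangle$, $X\in\mathfrak g$. For
$x,y\in V$,
\[
\langle\cB(\phi x),y\rangle=\frac nr\langle x,y\rangle\phi
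+\langle\nabla\phi,(y\square x)\theta\rangle .
\]
Thus $\cB$ preserves $Z\otimes V$, and Proposition \ref{shift} gives
$\Phi_{s+\delta_i}\in Z$.
\end{proof}

\section{Description of the Riesz distributions}

We first describe the closures of the orbits, and the Riesz distributions
directly attached to them. For positive parameters this material is
essentially in \cite{I00} and \cite{HL}; we include the short proofs. For
$J\subset[1,r]$, let
\[
\alpha_J:\prod_{i\in J}(\R\times W_i)\to V,\qquad
(t_i,w_i)_{i\in J}\mapsto\sum_{i\in J}\alpha_i(t_i,w_i),
\]
and let $U_J$ be the open set on which all the $t_i$ are positive.

\begin{proposition}\label{orb}
The map $\alpha_J$ is proper and sends $U_J$ bijectively onto $O_J$. Its
image is
\begin{equation}\label{closure}
\overline{O_J}=\big\{x\in\overline\Omega:\ \rk x_{[1,k]}\le|J\cap[1,k]|
\ \text{ for } 1\le k\le r\big\}.
\end{equation}
\end{proposition}

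\begin{proof}
The map is proper because $\tr\alpha_J$ is a positive definite quadratic
form, and $\alpha_J(U_J)=O_J$ by Proposition \ref{T} i). If $i=\min J$,
the component of $\alpha_J$ in $\R c_i\oplus W_i$ is $t_i^2c_i+t_iw_i$,
which determines $(t_i,w_i)$ when $t_i>0$. Subtracting
$\alpha_i(t_i,w_i)$ and repeating, we get injectivity on $U_J$. The image
of $\alpha_J$ is closed and each $\alpha_i$ is even, so this image is
$\overline{O_J}$. In particular $\overline{O_J}=\sum_{i\in J}K_i$, where
$K_i=\overline{O_{\{i\}}}$.

If $w\in V_{i,i+1}$ and $\|w\|^2=2$, then $\alpha_i(0,w)=c_{i+1}$. As
$K_i$ is closed and $T$-invariant, we get
$K_1\supset\dots\supset K_r\ni0$. By Proposition \ref{T} ii),
$\rk x_{[1,k]}=|J'\cap[1,k]|$ for $x\in O_{J'}$. The inclusion $\subset$
in (\ref{closure}) follows from the lower semicontinuity of the rank.
Conversely, let $x$ belong to the right hand side, and let $O_{J'}$ be
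its orbit. Then $|J'|\le|J|$ and, for each $m\le|J'|$, the $m$-th element
of $J'$ is at least the $m$-th element of $J$. Hence
$x\in\sum_{i\in J'}K_i\subset\sum_{i\in J}K_i$.
\end{proof}

Recall that $|t|^{2u-1}/\Gamma(u)$, defined for $\re u>0$, extends to an
entire function of $u$ with values in the tempered distributions on $\R$.
For $u\in\C$, we denote by $\nu_{i,u}$ the image under $\alpha_i$ of
\[
\frac{|t|^{2u-1}}{(2\pi)^{(r-i)\kappa}\,\Gamma(u)}\,dt\,dw .
\]
It is a tempered distribution, and it is \emph{of rank one}, by which we
mean that it is supported in $\{x\in\overline\Omega:\rk x\le1\}$. For
$u=(u_i)_{i\in J}$, let $\nu_{J,u}$ be the convolution product of the
$\nu_{i,u_i}$, $i\in J$ (the Dirac mass at $0$ if $J=\emptyset$). It is
the image under $\alpha_J$ of the tensor product of the distributions
above.

\begin{proposition}\label{nu}
i) Put $u_i=0$ for $i\notin J$. Then $\nu_{J,u}=R_s$, where $s$ is
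determined by
\[
a_i(s)=\kappa\,\big|[1,i-1]\setminus J\big|-u_i,\qquad 1\le i\le r .
\]

ii) The distribution $\nu_{J,u}$ is supported in $\overline{O_J}$, and
$p\,\nu_{J,u}=0$ for every polynomial $p$ which vanishes on $O_J$.

iii) If $\re u_i>0$ for all $i\in J$, then $\nu_{J,u}$ is a complex Radon
measure concentrated on $O_J$, with support $\overline{O_J}$. It is
positive if moreover $u$ is real.
\end{proposition}

\begin{proof}
i) By (\ref{gauss}) and analytic continuation,
$\cL\nu_{i,u}=(D_{i+1}/D_i)^uD_{i+1}^{-\kappa}$. This is the function
(\ref{Phi}) with parameter $(0,\dots,0,u,\kappa,\dots,\kappa)$, where $u$
is in position $i$. Adding these parameters, we find
$s_i=u_i+\kappa|J\cap[1,i-1]|$.

ii) Both assertions hold because $\alpha_J$ takes its values in
$\overline{O_J}$.

iii) Since the $\alpha_i$ are even, $\nu_{J,u}$ is the image of a measure
on $U_J$ whose density is continuous, nowhere zero, and integrable on
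bounded sets. As $\alpha_J$ is injective on $U_J$, the total variation of
the image is the image of the total variation. The assertions follow.
\end{proof}

We turn to an arbitrary $s\in\C^r$. A \emph{chain} of $s$, of length
$q\ge0$, is a subset $C=\{i_1<\dots<i_q\}$ of $[1,r]$ such that the
numbers
\[
m_j=m_j(C)=a_{i_j}-(j-1)\kappa=(i_j-j)\frac d2-s_{i_j}
\]
are integers and satisfy $0\le m_1\le\dots\le m_q$. We put $m_0=0$ and
agree that the empty chain ends at $0$. Since $a_0=-\kappa$, the
definition gives the following extension property.
\begin{itemize}
\item[(E)] If a chain $C$ ends at $k<i$ and $a_i-a_k-\kappa\in\N$, then
$C\cup\{i\}$ is a chain.
\end{itemize}
The \emph{level} $h(i)$ of $i\in[1,r]$ is the greatest length of a chain
ending at $i$, with $h(i)=0$ if there is no such chain. We set
\[
\ell_0=0,\qquad \ell_k=\max_{1\le i\le k}h(i),\qquad \ell=\ell_r,\qquad
J(s)=\{k\in[1,r]:\ell_k=\ell_{k-1}\}.
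\]
Removing the last element of a chain leaves a chain, so
$\ell_k-\ell_{k-1}\in\{0,1\}$. Therefore $|J(s)\cap[1,k]|=k-\ell_k$, and
\begin{equation}\label{lev}
h(i)\le\ell_{i-1}\ \text{ if } i\in J(s),\qquad
h(i)=\ell_{i-1}+1\ \text{ if } i\notin J(s).
\end{equation}
Finally, for $1\le q\le\ell$, let $M_q$ be the least value of $m_q(C)$
over the chains $C$ of length $q$.

\begin{proposition}\label{desc}
Let $0\le\rho_1\le\dots\le\rho_\ell$ be integers with $\rho_q\le M_q$ for
all $q$. There is a finite sequence of admissible steps from $s$ to a
parameter $s^*$ such that the numbers $b_i=a_i(s^*)$ satisfy
\[
b_i=\rho_{h(i)}+(h(i)-1)\kappa\ \text{ if } h(i)\ge1,\qquad
\re b_i<-\kappa\ \text{ if } h(i)=0 .
\]
\end{proposition}

\begin{proof}
The numbers $a_i$, the chains and the levels always refer to the initial
parameter $s$. We treat the indices one after the other. To treat $i$
means to lower the $i$-th number from $a_i$ to $b_i$ by unit steps. Each
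of these steps starts from a value $v$ with $a_i-v\in\N$ and
$\re v>\re b_i$. We must check that $v-\kappa$ differs from the current
$k$-th number, for every $k\in[0,i-1]$.

We first treat the indices of level $0$, from left to right. We choose
their targets $b_i\in a_i-\N$ beforehand, from right to left, so that
$\re b_i<-\kappa$, and $\re b_k+\kappa<\re b_i$ whenever $1\le k<i$ are
both of level $0$. Let $i$ be of level $0$ and $k<i$.
\begin{itemize}
\item If $k\ge1$ and $h(k)=0$, the current $k$-th number is $b_k$, and
$\re b_k+\kappa<\re v$.
\item Otherwise some chain ends at $k$, and the current $k$-th number is
$a_k$. If $v=a_k+\kappa$, then (E) gives a chain ending at $i$, contrary
to $h(i)=0$.
\end{itemize}

We then treat the indices of level $1$ from right to left, those of level
$2$ from right to left, and so on. Let $h(i)=q\ge1$. As a chain of length
$q$ ends at $i$, the number $a_i-(q-1)\kappa$ is an integer which is at
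least $M_q$. Hence $a_i-b_i\in\N$, and the values $v$ are real with
$v>\rho_q+(q-1)\kappa\ge0$. Let $k<i$.
\begin{itemize}
\item If $k=0$ or $h(k)=0$, the current $k$-th number has real part at
most $-\kappa$, whereas $v-\kappa>-\kappa$.
\item If $1\le h(k)<q$, the current $k$-th number is $b_k$, and
$b_k+\kappa=\rho_{h(k)}+h(k)\kappa\le\rho_q+(q-1)\kappa<v$.
\item If $h(k)\ge q$, the index $k$ has not yet been treated. If
$v=a_k+\kappa$, then (E) gives $h(i)\ge h(k)+1>q$, which is false.
\end{itemize}
Thus all the steps are admissible.
\end{proof}

Here is the main theorem.

\begin{theorem}\label{main}
Let $V$ be a simple Euclidean Jordan algebra of rank $r$, and let
$s\in\C^r$.

i) Let $C=\{i_1<\dots<i_q\}$ be a chain of $s$, and let
$k_1,\dots,k_{r-q}$ be the elements of $[1,r]\setminus C$. Then
\begin{equation}\label{formula}
R_s=\prod_{j=1}^qD_{i_j}(\partial)^{m_j-m_{j-1}}
\big(\nu_{k_1,u_{k_1}}\star\dots\star\nu_{k_{r-q},u_{k_{r-q}}}\big),
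\end{equation}
where $u_k=m_j+j\kappa-a_k$ with $j=|C\cap[1,k]|$.

ii) There exist a differential operator $Q$ with polynomial coefficients
and a parameter $s^*\in s+\N^r$ such that
\[
QR_s=R_{s^*}=\nu_{J(s),u^*},\qquad\text{with } \re u_i^*>0
\text{ for all } i\in J(s).
\]
This is a complex Radon measure concentrated on $O_{J(s)}$. It is
positive if $s$ is real.

iii) The support of $R_s$ is exactly
\[
\supp R_s=\overline{O_{J(s)}}
=\big\{x\in\overline\Omega:\ \rk x_{[1,k]}\le k-\ell_k\ \text{ for }1\le k\le r\big\}.
\]
\end{theorem}

\begin{proof}
i) Define $s^+_k=s_k+m_j$, where $j=|C\cap[1,k]|$. By (\ref{Phi}),
\[
\Phi_s=\Phi_{s^+}\prod_{j=1}^qD_{i_j}^{\,m_j-m_{j-1}} .
\]
The number $a_k(s^+)=a_k-m_j$ is equal to $(j-1)\kappa$ if $k=i_j$, and
to $j\kappa-u_k$ if $k\notin C$. By Proposition \ref{nu} i),
$R_{s^+}=\nu_{[1,r]\setminus C,\,u}$. Formula (\ref{formula}) now follows
from (\ref{Lap}).

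ii) Apply Proposition \ref{desc} with $\rho_1=\dots=\rho_\ell=0$.
Corollary \ref{adm} gives $Q$ with $QR_s=R_{s^*}$. Put
\[
u_i^*=\ell_{i-1}\kappa-b_i=\kappa\,\big|[1,i-1]\setminus J(s)\big|-b_i .
\]
By (\ref{lev}), $u_i^*=0$ for $i\notin J(s)$ and $\re u_i^*\ge\kappa$ for
$i\in J(s)$. We conclude by Proposition \ref{nu} i) and iii).

iii) The second equality is (\ref{closure}). A differential operator does
not enlarge the support, so ii) and Proposition \ref{nu} iii) give
$\overline{O_{J(s)}}\subset\supp R_s$. Conversely, fix $k$ and choose a
chain $C\subset[1,k]$ of length $\ell_k$. By i) and Proposition \ref{nu}
ii), $\supp R_s\subset\overline{O_{[1,r]\setminus C}}$. By
(\ref{closure}), every $x\in\supp R_s$ therefore satisfies
$\rk x_{[1,k]}\le k-\ell_k$.
\end{proof}

\begin{corollary}\label{cor}
Let $s\in\C^r$.

a) The support of $R_s$ has dimension $\sum_{i\in J(s)}(1+(r-i)d)$, and
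the greatest rank of its elements is $r-\ell$.

b) The least $N$ such that $R_s$ is obtained by applying a differential
operator to a convolution product of $N$ distributions of rank one is
$r-\ell$.
\end{corollary}

\begin{proof}
a) follows from Theorem \ref{main} iii) and Proposition \ref{orb}. For
b), a longest chain in (\ref{formula}) gives $r-\ell$ factors. The rank
is subadditive on $\overline\Omega$, so a product of $N$ factors is
supported by the elements of rank at most $N$. Then a) gives
$N\ge r-\ell$.
\end{proof}

A polynomial may vanish on the support of $R_s$ without annihilating
$R_s$. We now find exactly which spaces $\cP_\lambda$ annihilate it. This
requires two more propositions.

\begin{proposition}\label{van}
Fix $k\in[1,r]$ and, for $N\in\N$, put
$\cI_N=\bigoplus_{\lambda_k>N}\cP_\lambda$. If a distribution $S$
satisfies $\cI_NS=\{0\}$, then $\cI_{N+1}\,D_i(\partial)S=\{0\}$ for all
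$i\in[1,r]$.
\end{proposition}

\begin{proof}
Let $E$ be the span of $\det$ and of its partial derivatives of all
orders. It is stable under $G$. It contains each $D_i$, since
$\partial_{c_i}D_i=D_{i+1}$ by (\ref{cramer}). For a polynomial $p$ and a
test function $\varphi$, the Leibniz formula reads
\[
D_i(\partial)(p\varphi)=\sum_\gamma\frac1{\gamma!}
\big((\partial^\gamma D_i)(\partial)p\big)\,\partial^\gamma\varphi .
\]
It is therefore enough to show that $f(\partial)\cI_{N+1}\subset\cI_N$
for $f\in E$.

For $t>0$, let $g_t=P(e+(t-1)c_k)\in G$. This self-adjoint map multiplies
$V(c_k,1)$, $V(c_k,\frac12)$ and $V(c_k,0)$ by $t^2$, $t$ and $1$, and
$\Delta_\lambda\circ g_t=t^{2\lambda_k}\Delta_\lambda$. Since
$\det\circ g_t=t^2\det$, the eigenvalues of $f\mapsto f\circ g_t$ on $E$
are among $1$, $t$ and $t^2$. The map $f\otimes p\mapsto f(\partial)p$ is
equivariant, in the sense that
\[
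(f\circ g^{*-1})(\partial)(p\circ g)=(f(\partial)p)\circ g,\qquad g\in G .
\]
Suppose that $f(\partial)p$ has a nonzero component in $\cP_{\lambda'}$
for some $f\in E$ and $p\in\cP_\lambda$. Then $\cP_{\lambda'}$ is a
constituent of $E\otimes\cP_\lambda$ for this action. Its highest weight
is thus the sum of the highest weight of $\cP_\lambda$ and of a weight of
$E$. Evaluating at $g_t$, we get $2\lambda'_k\ge2\lambda_k-2$, as
required.
\end{proof}

\begin{proposition}\label{nonvan}
Let $i_1<\dots<i_l$ be in $[1,r]$, let $J$ be the set of the other
indices, and put $I_q=J\cup\{i_q,\dots,i_l\}$. Let
$0=\rho_0\le\rho_1\le\dots\le\rho_l$ be integers. Suppose that
$a_{i_q}=\rho_q+(q-1)\kappa$ for $1\le q\le l$, and that each $i\in J$
satisfies either $\re a_i<0$, or $a_i=a_{i_q}$ for some $q$ with
$i_q<i$. Then $p(\partial)\Phi_s\ne0$ for every polynomial
\[
p(x)=f(x_J)\prod_{q=1}^l\dt_{I_q}(x)^{\rho_q-\rho_{q-1}},
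\]
where $f$ is a nonzero polynomial on $V_J$.
\end{proposition}

\begin{proof}
We use induction on $l$, allowing the trivial algebra $V=\{0\}$, for
which $\Phi_s=1$. If $l=0$, then $R_s$ has a density which does not
vanish on $\Omega$ (Theorem \ref{Gind}). Hence $p(-x)R_s\ne0$, and
$p(\partial)\Phi_s\ne0$.

Let $l\ge1$ and $I=[1,r]\setminus\{i_1\}$. Then
$p=\tilde p\,\det^{\rho_1}$, where $\tilde p(x)$ depends only on $x_I$.
None of $a_1,\dots,a_r$ belongs to $[0,\rho_1-1]$. By (\ref{cayley}),
$\det(\partial)^{\rho_1}\Phi_s$ is a nonzero multiple of $\Phi_{s'}$,
where $s'_i=s_i+\rho_1$.

The operator $\tilde p(\partial)$ commutes with restriction to the affine
space $c_{i_1}+V_I$. For $y$ in the cone of $V_I$, we have
$D_j(c_{i_1}+y)=\dt_{I\cap[j,r]}(y)$. Thus
$y\mapsto\Phi_{s'}(c_{i_1}+y)$ is the function (\ref{Phi}) of the algebra
$V_I$, with parameter $(s'_i)_{i\in I}$. The numbers associated with this
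parameter are $a_i-\rho_1$ for $i<i_1$, and $a_i-\rho_1-\kappa$ for
$i>i_1$. Negative real parts remain negative, the value $a_{i_1}$ becomes
$-\kappa$, and for $q\ge2$ the value $a_{i_q}$ becomes
$(\rho_q-\rho_1)+(q-2)\kappa$. The induction hypothesis therefore applies
in $V_I$, with the indices $i_2,\dots,i_l$ and the integers
$\rho_q-\rho_1$. It gives $\tilde p(\partial)\Phi_{s'}\ne0$.
\end{proof}

\begin{theorem}\label{ann}
Let $s\in\C^r$ and let $\lambda_1\ge\dots\ge\lambda_r\ge0$ be integers.
Then $\cP_\lambda R_s=\{0\}$ if and only if $\lambda_{r+1-q}>M_q$ for
some $q\in[1,\ell]$.
\end{theorem}

\begin{proof}
Suppose that $\lambda_k>M_q$, where $k=r+1-q$, and choose a chain of
length $q$ with $m_q=M_q$. By (\ref{formula}), $R_s$ is obtained by
applying $M_q$ operators of the form $D_i(\partial)$ to a distribution
$\nu_{J,u}$ with $|J|=k-1$. If $\lambda'_k>0$, then $\Delta_{\lambda'}$
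is divisible by some $\Delta_j$ with $j\ge k$. It therefore vanishes on
the elements of $\overline\Omega$ of rank less than $k$, and these form a
$G$-invariant set containing $O_J$. By Proposition \ref{nu} ii),
$\cI_0\,\nu_{J,u}=\{0\}$. Proposition \ref{van} then gives
$\cI_{M_q}R_s=\{0\}$, and $\cP_\lambda\subset\cI_{M_q}$.

Suppose now that $\rho_q:=\lambda_{r+1-q}\le M_q$ for all
$q\in[1,\ell]$, and let $s^*$ be given by Proposition \ref{desc}. Let
$i_1<\dots<i_\ell$ be the indices outside $J(s)$. By (\ref{lev}), $i_q$
is the first index of level $q$, so $s^*$ satisfies the hypotheses of
Proposition \ref{nonvan}. Reorder the frame by listing first the $c_i$
with $i\in J(s)$, and then $c_{i_\ell},\dots,c_{i_1}$. The power
$\Delta_\lambda$ formed with this frame belongs to $\cP_\lambda$, and it
is a polynomial $p$ of the form considered in Proposition \ref{nonvan}.
Hence $\cP_\lambda R_{s^*}\ne\{0\}$. By Corollary \ref{adm} ii),
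$\cP_\lambda R_s\ne\{0\}$.
\end{proof}

\begin{remark}
a) Let $s\in\Xi$, with $u$ as in Theorem \ref{Gind}. Then
$C=\{i:u_i=0\}$ is a chain with all $m_j=0$, and (\ref{formula}) says
that $R_s$ is the convolution product of the $\nu_{i,u_i}$ with $u_i>0$.
The product over a maximal run of consecutive indices is the
corresponding measure $\mu_{u^{(l)}}$ of \cite{HL}, since the two have
the same Laplace transform. This recovers Theorem 3.6 of \cite{HL}.

b) Theorem \ref{main} also contains the following known cases. The
support is $\overline\Omega$ if and only if none of $a_1,\dots,a_r$ lies
in $\N$. It is $\{0\}$ if and only if the $s_i$ are integers with
$0\ge s_1\ge\dots\ge s_r$. For $s=(z,\dots,z)$, it is the set of elements
of $\overline\Omega$ of rank at most $k$, where $k$ is the least element
of $[0,r-1]$ with $k\kappa-z\in\N$, and $k=r$ if there is none.

c) For complex Hermitian matrices ($d=2$) and $s\in\mathbb Z^r$, the
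chains correspond to the strictly increasing subsequences of
$(a_1,\dots,a_r)$ with nonnegative terms. If $(a_1,\dots,a_r)$ is a
permutation of $[0,r-1]$, then $[1,r]\setminus J(s)$ and $(M_q+q-1)_q$
are the first rows of its recording and insertion tableaux in the sense
of Schensted (\cite{Sc}). For example, $s=(-2,1,1)$ gives
$(a_1,a_2,a_3)=(2,0,1)$, with maximal chains $\{1\}$ and $\{2,3\}$. Here
$J(s)=\{2\}$, and the support consists of the positive semidefinite
matrices of rank at most one whose first row is zero. No single chain
gives this bound.

d) For $k_1,\dots,k_r\in\N$, the fundamental solution of the hyperbolic
operator $\prod_iD_i(\partial)^{k_i}$ which is supported in
$\overline\Omega$ is $R_s$, with $s_i=k_1+\dots+k_i$. Theorem \ref{main}
thus gives the exact form of the Huygens principle for all these
operators. On the exceptional algebra ($n=27$, $d=8$), the operator
$D_1(\partial)D_2(\partial)^2D_3(\partial)$ corresponds to
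$s=(1,3,4)\notin\Xi$. We find $(a_1,a_2,a_3)=(-1,1,4)$ and
$J(s)=\{1,3\}$, so the support has dimension $18$.

e) In contrast with Ishi's theorem on positive Riesz measures, the
description of the support by a single orbit does not extend to all
homogeneous cones. Consider the Vinberg cone in $\R^5$, defined by
$x_{11}>0$, $x_{11}x_{22}>x_{12}^2$ and $x_{11}x_{33}>x_{13}^2$. Its
Riesz distribution with parameter $(-1,0,0)$ has the Laplace transform
$\theta_{11}-\theta_{12}^2/\theta_{22}-\theta_{13}^2/\theta_{33}$. The
support is the union of the nonnegative half-axes of $x_{22}$ and
$x_{33}$, which is not the closure of one orbit of the triangular group.
\end{remark}

\end{document}
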